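# Pair Tests Are Optimal up to a Polylogarithmic Factor for Testing Any Class Against Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of random examples needed to distinguish the functions in a class $H$ from random labels, under a known input distribution. Kearns and Ron did this for low-dimensional decision trees, with far fewer examples than learning requires, by comparing the labels of nearby points. We prove that a weighted form of their method is nearly optimal for every class of Boolean functions. If any test succeeds with $m$ examples, then $m(\log m)^{O(1)}$ examples suffice for a *pair test*, which scans a fixed list of similarity functions for one under which similar points have correlated labels. This determines the sample complexity, up to a polylogarithmic factor, by how well $H$ correlates with a list of low-dimensional subspaces. A power of the logarithm is unavoidable in this characterization. The results concern sample size and not running time. The proof rests on a dimension-free inequality for the Hessians of two convex functions at correlated Gaussian points.

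## 1 Introduction

When can structure in labeled data be detected from fewer examples than are needed to learn it? Kearns and Ron [KR00] gave one mechanism. Suppose that points in a common cell of some partition tend to share a label. If there are $s$ cells, the Birthday Paradox supplies pairs of such points after about $\sqrt s$ examples, while learning the labels of the cells takes about $s$. If the right partition is unknown, one can try several. They used this idea for intervals, decision trees and aligned voting networks, and then stated it as a general sufficient condition.

It is natural to ask whether there are other mechanisms. A test may examine triples of examples, search for long algebraic relations, or compute any other function of its sample. We show that, for distinguishing a class from random labels, none of this saves more than a polylogarithmic factor.

To state the result, replace each partition by a subspace $V$ of real functions, such as the functions constant on its cells. Give each subspace in a list a description length $\ell$, with $\sum e^{-\ell}\le1$. Writing $\Pi_V$ for orthogonal projection, set

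$$
L(H)=\inf_{\text{lists}}\ \sup_{f\in H}\ \min_{(V,\ell)}\ \frac{\sqrt{\ell\dim V}+\ell}{|\Pi_Vf|^2}.
$$

The square root is the Birthday Paradox term, and $\ell$ pays for searching the list. We prove that **for every Boolean class and every known distribution, the sample complexity of testing against random labels is $L(H)$, up to a factor polylogarithmic in $L(H)$.** The factor does not depend on the size of the class, its VC dimension, or the domain. A parallel statement holds for detecting a mean vector from an arbitrary subset of the unit ball in Gaussian noise.

The difficult direction is to extract the subspaces from an arbitrary test. By duality, it suffices to show that a random target which favors no subspace is undetectable. We repeatedly replace the target by its best estimate from a noisy observation, until almost nothing remains. This takes logarithmically many steps, so a constant-factor loss at each step would be polynomial in total. Our inequality for convex functions keeps the loss at each step small enough.

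The result has three limitations. The list may be exponentially long, and we do not construct it efficiently. The exponent of the logarithm is a large absolute constant. Finally, the pair test is guaranteed to reject random labels, and need not reject every function far from $H$.

### Prior Work

The comparison of testing with learning was initiated by Goldreich, Goldwasser and Ron [GGR98]. Our model is Definition 3 of [KR00], and our main theorem is a converse to a weighted form of their Theorem 11. Pairwise statistics also underlie later sub-learning results for halfspaces [BBBY12] and linear models [KV18]. When the distribution is unknown, many natural classes are nearly as hard to test as to learn [BFH21].

Weighted unions of projection tests are a standard tool in statistics [BHL03], and $L(H)$ is a relative of Temlyakov's nonlinear widths [Tem98]. Optimal detection rates are known for particular families, including ellipsoids, $\ell_p$ bodies and quadratically convex orthosymmetric sets [IS03, Bar02, Ney23]. Jia and Polyanskiy [JP25] pose the goal of a general geometric characterization. A recent preprint [AMD26] determines Gaussian detection radii up to constants by a moment criterion. Our Lemma 10 and its use in proving Theorem 2 are arguments of that kind, and we claim no novelty for them. We know of no earlier polylogarithmic guarantee for pair tests or projection tests against arbitrary alternatives.

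Our use of spread distributions and repeated halving is inspired by [ALWZ21, FKNP21]. Decomposition by Gaussian observations comes from stochastic localization; see [EM22]. Theorem 3 is a convex counterpart of the control that influences give over the noise stability of monotone functions [BKS99].

### Outline

Section 2 gives definitions. Section 3 presents the pair test and states the main theorem. Section 4 proves the inequality for convex functions, and Sections 5 and 6 apply it to random targets. Section 7 completes the main proof. Section 8 shows that some logarithmic loss is necessary.

## 2 Definitions

Let $P$ be a probability distribution, known to the tester, and let $H$ be a nonempty class of measurable functions with values in $\{-1,+1\}$. We write $\langle f,g\rangle=\mathrm E_P[fg]$ and $|f|^2=\langle f,f\rangle$.

**Definition 1** ([KR00]) *$H$ is* testable against a random function *in $m$ examples if some algorithm, given $m$ labeled points drawn independently from $P$, satisfies the following.*

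- *If the labels come from any $f\in H$, it accepts with probability at least $2/3$.*
- *If the labels are independent fair coins, it rejects with probability at least $2/3$.*

**Definition 2** *An* entry *is a pair $(V,\ell)$, where $V$ is a nonzero finite-dimensional subspace of $L^2(P)$ and $\ell$ is a positive integer. It* catches *$f$ at level $M$ if*

$$M|\Pi_Vf|^2\ \ge\ \sqrt{\ell\dim V}+\ell .$$

*A* library *is a finite list of entries with $\sum e^{-\ell}\le1$. It* covers *$H$ at level $M$ if each $f\in H$ is caught at that level by some entry.*

We use Definition 2 in other Hilbert spaces as well. An entry that catches a vector of norm at most $1$ has $\ell\le M$ and $\dim V\le M^2$.

The letter $C$ denotes an absolute constant. For $N\ge3$, $\mathrm{pl}(N)$ denotes $(\ln N)^C$. Both may change between occurrences.

The trace, Frobenius and operator norms are $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. A *flattening* of a tensor is a matrix obtained by dividing its indices between rows and columns. The flattening $S_{(i)}$ has only the $i$th index on the rows.

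The vector $Z$ is standard Gaussian, and $Z_\rho$ is a standard Gaussian with coordinatewise correlation $\rho$ to $Z$. We write $D(\mu\|\pi)$ for relative entropy and $I$ for mutual information. We often use the variational inequality

$$\mathrm E_\mu g\le D(\mu\|\pi)+\ln \mathrm E_\pi e^{g}. \tag{1}$$

## 3 Pair Tests

We first show that a library gives a test.

**Theorem 1** *If a library covers $H$ at level $M$, then the algorithm of Figure 1 tests $H$ against a random function in $O(M\sqrt{\ln M})$ examples.*

Our main result is the converse.

**Theorem 2** *There is an absolute constant $C$ such that, for every $P$ and $H$, if $H$ is testable against a random function in $m\ge3$ examples, then some library covers $H$ at level $m(\ln m)^C$.*

Suppose that $V$ consists of the functions constant on the cells of a partition into parts of equal probability. Then the matrix $A$ in Figure 1 is a multiple of the indicator that two points share a cell. The statistic counts agreeing close pairs minus disagreeing ones, as in [KR00].

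> **Pair Test**
>
> Input: a library and a level $M$.
>
> 1. Draw two samples $(x_i,y_i)$ and $(x'_j,y'_j)$, each of size $n=\lceil C_2M\sqrt{\ln M}\rceil$.
> 2. For each entry $(V,\ell)$, put $s=\dim V$ and $\alpha=(\sqrt{s\ell}+\ell)/M$.
>    - (a) Let $\varphi(x)\in\mathbb R^s$ list the values at $x$ of an orthonormal basis of $V$. Reset $\varphi(x)$ to $0$ if $|\varphi(x)|^2>4s/\alpha$.
>    - (b) Form the similarities $A_{ij}=\langle\varphi(x_i),\varphi(x'_j)\rangle$.
>    - (c) If $\sum_{i,j}A_{ij}y_iy'_j>C_1(\sqrt\ell\,\|A\|_2+\ell\|A\|_\infty)$, ACCEPT.
> 3. If no entry led to acceptance, REJECT.

Figure 1: The pair test.

**Proof of Theorem 1:** Suppose the labels are random, and condition on the points. The Hanson–Wright inequality [RV13] gives

$$\Pr[y^\top Ay'>z]\le2\exp\big(-\min\{z^2/\|A\|_2^2,\ z/\|A\|_\infty\}/C\big).$$

For large $C_1$, an entry therefore causes acceptance with probability at most $e^{-\ell}/3$. These probabilities sum to at most $1/3$.

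Now suppose the labels come from $f$, and fix an entry that catches $f$. Step (a) resets $\varphi$ on a set of probability at most $\alpha/4$. Hence $\mu=\mathrm E[f\varphi]$ has $|\mu|\ge\sqrt\alpha/2$, and $\mathrm E\varphi\varphi^\top\preceq I$. The statistic divided by $n^2$ has mean $|\mu|^2$ and variance at most $2|\mu|^2/n+s/n^2$. By Chebyshev's inequality, for large $C_2$ the statistic is at least $n^2\alpha/8$ with probability at least $0.9$.

For the threshold, we have $\mathrm E\|A\|_2^2\le n^2s$. The matrix Chernoff bound [Tro15, Theorem 5.1.1] gives

$$\mathrm E\|A\|_\infty\le \mathrm E\Big\|\sum_i\varphi(x_i)\varphi(x_i)^\top\Big\|_\infty\le2n+(4s/\alpha)\ln s.$$

Since $s\ell\le\alpha^2M^2$ and $s\le M^2$, the expected threshold is at most $C_1\alpha(2nM+8M^2\ln M)$. This is less than $n^2\alpha/80$ for large $C_2$. By Markov's inequality, the test accepts with probability at least $0.8$. ∎

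## 4 Convex Functions

Call $\Lambda:\mathbb R^n\to\mathbb R$ *regular* if it is smooth and convex, its derivatives of each positive order are bounded, and at every point

$$\|\nabla^2\Lambda\|_1\le1,\qquad\|(\nabla^3\Lambda)_{(1)}\|_1\le1 .$$

**Theorem 3** *Let $\Lambda,\Lambda'$ be regular, and let $\psi(\rho)=\mathrm E\langle\nabla^2\Lambda(Z),\nabla^2\Lambda'(Z_\rho)\rangle$. Then for every $N\ge3$ and $|\rho|\le1/2$,*

$$|\psi'(\rho)|\le\mathrm{pl}(N)\,\big(\psi(\rho)+1/N\big).$$

The bound does not involve $n$. It fails for general positive semidefinite matrix functions: using $ZZ^\top/|Z|^2$ in place of both Hessians gives $\psi(\rho)\approx\rho^2+1/n$. The proof must therefore use the symmetry of higher derivatives, which enters at Equation (4).

We need the iterated noncommutative Khintchine inequality ([Pis03, Section 9.8]; see also [BLNH25]), in the following form. Let $Q$ be a tensor with indices $i,i'$ and one or two further indices, each taking at most $N$ values. Contract the further indices with independent standard Gaussian vectors. For $p=2\ln N$, the operator norm of the resulting matrix has $L^p$ norm at most $\mathrm{pl}(N)$ times the largest operator norm of a flattening of $Q$ that separates $i$ from $i'$.

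Write $T_j=\mathrm E\nabla^j\Lambda(Z)$, and define $T_j'$ from $\Lambda'$ in the same way.

**Lemma 4** *Let $\Lambda$ be regular on $\mathbb R^n$, and let $N\ge\max\{n,3\}$. Let $E_1,E_2,E_3$ be subspaces of dimensions $1\le n_1\le n_2\le n_3$. Suppose that $v^\top T_2v\le\lambda_i|v|^2$ on $E_i$, where $\lambda_i\ge1/N$. Put $w_i=\lambda_i\sqrt{n_i}$ and $\delta=\sqrt{n_2/n_3}$. Then the norm $\tau$ of the projection of $T_3$ on $E_1\otimes E_2\otimes E_3$ satisfies*

$$\tau^2\le\mathrm{pl}(N)\,w_2\min\{w_3/\delta,\ w_1+\delta w_3\}.$$

**Proof:** Assume $\tau>0$, and let $R$ be this projection divided by $\tau$. Split $E_i$ according to the dyadic ranges of the eigenvalues of $R_{(i)}R_{(i)}^\top$, discarding eigenvalues below $1/(6N)$. This discards at most half of $\|R\|_2^2$ and divides the rest into $O(\ln^3N)$ blocks.

Let $S$ be the block of largest norm. It lies in a product $F_1\otimes F_2\otimes F_3$, where $F_i\subseteq E_i$ has dimension $d_i\le n_i$, and it satisfies

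$$\|S\|_2\le1,\qquad\|S_{(i)}\|_\infty^2\le2/d_i,\qquad\langle T_3,S\rangle\ge\tau/\mathrm{pl}(N).$$

Put $K=\nabla^2\Lambda(Z)$ and $\xi_i=\mathrm{tr}(\Pi_{F_i}K)\in[0,1]$. We have $\mathrm E\xi_i\le\lambda_id_i$ and $\lambda_id_i\ge1/N$. So for every random variable $W\ge0$, Hölder's inequality with $p=2\ln N$ gives

$$\mathrm E[W\xi_i]\le e\,\|W\|_{L^p}\,\lambda_id_i. \tag{2}$$

For distinct $a,b\in\{1,2,3\}$, let $G_{ab}$ be the matrix obtained by contracting the remaining index of $S$ with $Z$. Gaussian integration by parts and $K\succeq0$ give

$$\langle T_3,S\rangle=\mathrm E\langle K,G_{ab}\rangle\le \mathrm E\big[\|G_{ab}\|_\infty\sqrt{\xi_a\xi_b}\big].$$

By the Khintchine inequality, $\|G_{ab}\|_\infty$ has $L^p$ norm at most $\mathrm{pl}(N)/\sqrt{\min\{d_a,d_b\}}$. Cauchy–Schwarz and (2) now yield

$$\tau^2\le\mathrm{pl}(N)\,\lambda_a\lambda_b\max\{d_a,d_b\}. \tag{3}$$

With $(a,b)=(2,3)$, this proves the bound $w_2w_3/\delta=\lambda_2\lambda_3n_3$. The other required bound is

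$$w_2(w_1+\delta w_3)=\lambda_1\lambda_2\sqrt{n_1n_2}+\lambda_2\lambda_3n_2 .$$

It also follows from (3) if $d_3\le d_2$ or $d_2\le d_1$. So assume $d_1<d_2<d_3$.

Let $G=G_{23}$. Since $K\succeq0$, Cauchy–Schwarz gives

$$\langle T_3,S\rangle^2\le \mathrm E\xi_2\cdot \mathrm E\langle K,G^\top G\rangle\le\lambda_2d_2\,\mathrm E\langle K,G^\top G\rangle .$$

Define $Q_{ii'kk'}=\sum_jS_{ijk}S_{i'jk'}$, so that $(G^\top G)_{kk'}=\sum_{i,i'}Q_{ii'kk'}Z_iZ_{i'}$. Integrating by parts twice,

$$\mathrm E\big[K_{kk'}(Z_iZ_{i'}-\mathbf 1_{i=i'})\big]=(T_4)_{ii'kk'}=\mathrm E\big[K_{ii'}(Z_kZ_{k'}-\mathbf 1_{k=k'})\big]. \tag{4}$$

Put $\Delta_{ii'}=\sum_{k,k'}Q_{ii'kk'}(Z_kZ_{k'}-\mathbf 1_{k=k'})$, which is a matrix on $F_1$. Then

$$\mathrm E\langle K,G^\top G\rangle=\langle T_2,S_{(3)}S_{(3)}^\top\rangle+\mathrm E\langle K,\Delta\rangle\le\lambda_3+\mathrm E\big[\|\Delta\|_\infty\xi_1\big].$$

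It remains to bound $\Delta$. Write $Q(\cdot,\cdot)$ for contraction of the indices $k,k'$, and let $Z'$ be an independent copy of $Z$. Then $\Delta$ is the conditional expectation, given $Z$, of

$$Q(Z,Z)-Q(Z',Z')=Q(Z^+,Z^-)+Q(Z^-,Z^+),\qquad Z^\pm=(Z\pm Z')/\sqrt2 .$$

As $Z^+$ and $Z^-$ are independent, the Khintchine inequality applies. There are four flattenings to consider.

- The flattening $(ik\mid i'k')$ is $S_{(2)}^\top S_{(2)}$, of norm at most $2/d_2$.
- The flattening $(i\mid ki'k')$ is the map $i\to(j,k)$ followed by $j\to(i',k')$. Its norm is at most $\|S_{(1)}\|_\infty\|S_{(2)}\|_\infty\le2/\sqrt{d_1d_2}$. The same bound holds for $(ikk'\mid i')$.
- The flattening $(ik'\mid i'k)$ is the map $k'\to(i',j)$ followed by $(i,j)\to k$. Its norm is at most $\|S_{(3)}\|_\infty^2\le2/d_3$.

All of these norms are at most $2/\sqrt{d_1d_2}$. By (2), $\mathrm E[\|\Delta\|_\infty\xi_1]\le\mathrm{pl}(N)\lambda_1\sqrt{d_1/d_2}$. Therefore

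$$\tau^2\le\mathrm{pl}(N)\big(\lambda_2\lambda_3d_2+\lambda_1\lambda_2\sqrt{d_1d_2}\big),$$

as required. ∎

**Lemma 5** *If $\Lambda,\Lambda'$ are regular, in any dimension, then for all $N\ge3$,*

$$|\langle T_3,T_3'\rangle|\le\mathrm{pl}(N)\big(\langle T_2,T_2'\rangle+1/N\big).$$

**Proof:** We may take $N$ to be an integer. Let $E_0$ be spanned by the top $N^2$ left singular vectors of $T'_2$ and of $(T'_3)_{(1)}$. Both matrices have trace norm at most $1$. So projecting every index on $E_0$ changes $T'_2$ and $T'_3$ by at most $3/N$ in Frobenius norm. Since $\|T_2\|_2,\|T_3\|_2\le1$, both inner products change by at most $3/N$.

The projected tensors are those of the regular functions obtained by averaging $\Lambda,\Lambda'$ over the Gaussian coordinates orthogonal to $E_0$. We may therefore assume that $n\le2N^2$.

Let $B=T_2+N^{-2}I$ and $B'=T_2'+N^{-2}I$, so that $\langle B,B'\rangle\le\langle T_2,T_2'\rangle+4/N^2$. Split $\mathbb R^n$ by the dyadic ranges of the eigenvalues of $B'$. Then split each part by those of the compression of $B$ to that part.

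This gives $O(\ln^2N)$ orthogonal subspaces $E$. On each, the compressions of $B$ and $B'$ have spectra in ranges $[\lambda_E/2,\lambda_E]$ and $[\lambda'_E/2,\lambda'_E]$. Because $B'\succeq\frac12\sum_E\lambda'_E\Pi_E$, we have

$$\lambda_E\lambda'_E\dim E\le4\langle B,B'\rangle\quad\text{for every }E. \tag{5}$$

Take any three of these subspaces, repetitions allowed, and order them by dimension. Apply Lemma 4, with parameter $2N^2$, to both functions. Let $z,z'$ be the two minima that appear.

If $w_1\le\delta w_3$, then $zz'\le(2\delta w_3)(w_3'/\delta)=2w_3w_3'$. The same bound holds if $w'_1\le\delta w'_3$. Otherwise $zz'\le4w_1w_1'$. By (5), each $w_iw_i'$ is at most $4\langle B,B'\rangle$, so in every case $\tau\tau'\le\mathrm{pl}(N)\langle B,B'\rangle$. Summing over the $O(\ln^6N)$ triples proves the lemma. ∎

**Proof of Theorem 3:** Gaussian integration by parts gives $\psi'(\rho)=\mathrm E\langle\nabla^3\Lambda(Z),\nabla^3\Lambda'(Z_\rho)\rangle$. Write

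$$Z=(U+W)/\sqrt2,\qquad Z_\rho=(U'+W')/\sqrt2,$$

where $U,U'$ have correlation $2\rho$, and $W,W'$ are independent of them and of each other. Given $U,U'$, apply Lemma 5 to $v\mapsto\Lambda((U+v)/\sqrt2)$ and $v\mapsto\Lambda'((U'+v)/\sqrt2)$. Then average over $U,U'$. ∎

## 5 Denoising

In this section and the next, $X$ is a random vector in the unit ball of a Euclidean space. Call $X$ *acute* if any two points of its support have nonnegative inner product. A random positive semidefinite matrix is an example. For $u\ge3$ and $h\ge1$, call $X$ *$(u,h)$-subgaussian* if its law $\pi$ satisfies

$$u\,|\mathrm E_\mu X|^2\le D(\mu\|\pi)+h\quad\text{for every law }\mu .$$

**Theorem 6** *Let $X$ be acute and $(u,1)$-subgaussian. If $\tilde X$ has the same law as $X$, and the two are coupled in any way, then*

$$\mathrm E\langle X,\tilde X\rangle\le\frac{\mathrm{pl}(u)}u\big(I(X;\tilde X)+1\big).$$

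We measure the detectability of $X$ by $\nu_X(t)=D(\sqrt tX+Z\,\|\,Z)$. Let $Y=\sqrt tX+Z$ and $\Sigma_t=\mathrm{Cov}(X\mid Y)$. The standard Gaussian channel identities [GSV05, PP09] are

$$\nu_X(t)+I(X;Y)=\tfrac t2\mathrm E|X|^2,\qquad2\nu_X'(t)=\mathrm E\big|\mathrm E[X\mid Y]\big|^2,\qquad2\nu_X''(t)=\mathrm E\|\Sigma_t\|_2^2. \tag{6}$$

**Lemma 7** *If $\tilde X$ is a fresh draw from the law of $X$ given $Y$, then $I(X;\tilde X)\le2t\nu'_X(t)$.*

**Proof:** Let $\mathsf h$ denote differential entropy and $n$ the dimension. By conditional independence,

$$I(X;\tilde X)=I(\tilde X;Y)-I(\tilde X;Y\mid X)=\mathsf h(Y)+\mathsf h(Y\mid X,\tilde X)-2\mathsf h(Z).$$

Every random vector $W$ satisfies $\mathsf h(W)\le\mathsf h(Z)+(\mathrm E|W|^2-n)/2$. Apply this to $Y$ and to $Y-\sqrt t(X+\tilde X)$, whose entropy is at least $\mathsf h(Y\mid X,\tilde X)$. Their second moments are

$$n+t\,\mathrm E|X|^2\qquad\text{and}\qquad n-t\,\mathrm E|X|^2+2t\,\mathrm E\langle X,\tilde X\rangle .$$

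Thus $I(X;\tilde X)\le t\,\mathrm E\langle X,\tilde X\rangle=2t\nu_X'(t)$. ∎

Fix $u\ge3$. The *denoised* version of $X$, and its *residual matrix*, are

$$\hat X=\mathrm E[X\mid\sqrt uX+Z],\qquad F=\mathrm E[\Sigma_u\mid X].$$

The matrix $F$ is a function of $X$. The next lemma bounds the detectability lost in denoising, and is where we use Theorem 3.

**Lemma 8** *There is $A=\mathrm{pl}(u)$ such that the following hold for $0<t\le u/A^2$.*

1. *$\nu_X(t)\le\nu_{\hat X}(t)+2t^2\,\mathrm E\langle\Sigma_t,F\rangle+1/u$.*
2. *If $X$ is acute and $\lambda\ge1+A\sqrt{t/u}$, then $\nu_X(t)\le\nu_{\hat X}(\lambda^2t)+1/u$.*

**Proof:** The log-likelihood ratio $\Lambda_t(y)=\ln\mathrm E\exp(\sqrt t\langle X,y\rangle-t|X|^2/2)$ is convex. Its $j$th derivative is $t^{j/2}$ times the $j$th cumulant of $X$ given $Y=y$. Let $a=\nabla\Lambda_u/\sqrt u$, so that $\hat X=a(\sqrt uX+Z)$. Define

$$g(x)=\mathrm E\Lambda_t(\sqrt tx+Z),\qquad\phi(\rho)=\mathrm E\big\langle\nabla\Lambda_t(\sqrt tX+Z),\ a(\sqrt uX+Z_\rho)\big\rangle .$$

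At $\rho=0$ we have $\sqrt t\,\phi(0)=\mathrm E\langle\nabla g(X),\hat X\rangle$. At $\rho_0=\sqrt{t/u}$, the first observation equals $\rho_0$ times the second plus independent noise. Hence $a$ is the conditional mean of $X$ given both observations, and $\sqrt t\,\phi(\rho_0)=\mathrm E\langle\nabla g(X),X\rangle$.

Now $\mathrm Eg(X)=\nu_X(t)$, while (1) gives $\mathrm Eg(\lambda\hat X)\le\nu_{\hat X}(\lambda^2t)$. By convexity of $g$, for every $\lambda>0$,

$$\nu_X(t)-\nu_{\hat X}(\lambda^2t)\le \mathrm E\langle\nabla g(X),X-\lambda\hat X\rangle=\sqrt t\,\big(\phi(\rho_0)-\lambda\phi(0)\big). \tag{7}$$

The derivative $\psi=\phi'$ is the expected inner product of the Hessians of $\Lambda_t$ and $\Lambda_u/\sqrt u$. In particular, $\psi(0)=t\sqrt u\,\mathrm E\langle\Sigma_t,F\rangle$.

For a law on the unit ball, the covariance has trace at most $1$, and the flattened third cumulant has trace norm at most $2$. So all translates of $\Lambda_t/(2u^{3/2})$ and $\Lambda_u/(2u^2)$ are regular. Apply Theorem 3 with $N=4u^6$ for each value of $X$, and average. With $\eta=u^{-3}$ and some $A_0=\mathrm{pl}(u)$, this gives

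$$|\psi'|\le A_0(\psi+\eta)\quad\text{on }[-1/2,1/2].$$

Thus $\psi(\rho)+\eta$ is within a factor $2$ of $\psi(0)+\eta$ for $|\rho|\le\rho_1=1/(2A_0)$. Take $A=8A_0$. Then $\rho_0\le\rho_1$, and

$$\phi(\rho_0)-\phi(0)\le2\rho_0(\psi(0)+\eta). \tag{8}$$

Equations (7) and (8), with $\lambda=1$, prove the first part.

If $X$ is acute then $\phi\ge0$ everywhere, because conditional means lie in the closed convex hull of the support. Hence

$$\phi(0)\ge\int_{-\rho_1}^0\psi\ \ge\ \rho_1\Big(\frac{\psi(0)+\eta}2-\eta\Big).$$

Substituting in (8) gives $\phi(\rho_0)\le(1+A\rho_0)\phi(0)+4\rho_0\eta$. Equation (7) now proves the second part. ∎

Let $X_0=X$, and let $X_{i+1}$ be the denoised version of $X_i$, using fresh noise each time. If $X$ is acute, so is every $X_i$.

We will use data processing in the following form. Given jointly distributed variables, change the law of one at relative entropy cost $b$, and keep the conditional law of the other. Then the law of the other changes at cost at most $b$.

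**Lemma 9** *If $X$ is $(u,h)$-subgaussian and $J=\lceil\log_2u\rceil$, then $\nu_{X_J}(t)\le3ht/(2u)$ for all $t$.*

**Proof:** By data processing, a conditional expectation of a $(u,h)$-subgaussian vector is $(u,h)$-subgaussian. So every $X_i$ has this property. Apply it to the conditional law of $X_i$ given $\sqrt uX_i+Z$, and average. By (6),

$$\mathrm E|X_{i+1}|^2\le\frac{I(X_i;\sqrt uX_i+Z)+h}u\le\frac12\mathrm E|X_i|^2+\frac hu .$$

Therefore $\mathrm E|X_J|^2\le3h/u$, and (6) gives the claim. ∎

The last lemma turns a large moment into a statistic.

**Lemma 10** *For each symmetric tensor $U$ of order $k\ge1$ and norm $1$, there is a function $\Phi>0$ with $\mathrm E\Phi(Z)=1$ such that, for all $x$,*

$$\mathrm E\ln\Phi(x+Z)\ge\ln\frac{\langle U,x^{\otimes k}\rangle^2}{k!}-3k .$$

**Proof:** Let $p$ be the normalized Hermite polynomial with coefficient tensor $U$. It satisfies $\mathrm Ep(Z)^2=1$ and $\mathrm Ep(x+Z)=\langle U,x^{\otimes k}\rangle/\sqrt{k!}$. Set $\Phi(y)=\mathrm E\,p((y+Z)/\sqrt2)^2$. Then $\mathrm E\Phi(Z)=1$, and by Jensen's inequality,

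$$\mathrm E\Phi(x+Z)\ge2^{-k}\langle U,x^{\otimes k}\rangle^2/k! .$$

A polynomial $q$ of degree at most $k$ satisfies $\mathrm E|\nabla q(Z)|^2\le k\,\mathrm Eq(Z)^2$. Hence $|\nabla\Phi|\le2\sqrt k\,\Phi$, so $\ln\Phi$ is $2\sqrt k$-Lipschitz. Gaussian concentration gives $\ln\mathrm E\Phi(x+Z)\le\mathrm E\ln\Phi(x+Z)+2k$, and the lemma follows. ∎

**Proof of Theorem 6:** We may assume $u$ exceeds an absolute constant. Let $J=\lceil\log_2u\rceil$ and $t=u/(32A^2J^2)$, with $A$ from Lemma 8. Let $X'$ be an independent copy of $X$. We claim that, for every integer $k\ge1$,

$$r:=\big(\mathrm E\langle X,X'\rangle^k\big)^{1/k}\le220k/t. \tag{9}$$

Suppose not. The tensor $\mathrm EX^{\otimes k}$ has norm $r^{k/2}$; let $U$ be its normalization. The variable $\langle U,X^{\otimes k}\rangle$ has mean $r^{k/2}$ and is at most $1$. It is therefore at least $r^{k/2}/2$ with probability at least $r^{k/2}/2\ge u^{-k}$.

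Let $W$ be $X$ conditioned on this event. Then $W$ is acute and $(u,1+k\ln u)$-subgaussian. Lemma 10 and (1) give

$$\nu_W(t)\ge\ln\frac{(tr)^k}{4\,k!}-3k\ge k .$$

On the other hand, apply the second part of Lemma 8 a total of $J$ times, with $\lambda=1+1/(4J)$. This is permitted because $\lambda^{2J}<2$ and $A\sqrt{2t/u}=1/(4J)$. Together with Lemma 9, it gives

$$\nu_W(t)\le\nu_{W_J}(2t)+\frac Ju\le\frac{3t(1+k\ln u)}u+\frac Ju<k .$$

This contradiction proves (9).

Expanding the exponential and using (9), we get $\mathrm E\exp(t\langle X,X'\rangle/(440e))\le2$. Now apply (1) to the joint law of $(X,\tilde X)$ and the product law. ∎

## 6 Spread Distributions

We now remove the assumption of acuteness. Call $X$ *$M$-spread* if every entry $(V,\ell)$ catches $X$ at level $M$ with probability less than $e^{-\ell}$.

**Theorem 11** *There are absolute constants $C,M_0$ such that, if $X$ lies in the unit ball and is $M$-spread with $M\ge M_0$, then $\nu_X\big(M/(\ln M)^C\big)<1/5$.*

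Although $X$ need not be acute, its residual matrices are. We show that they are also subgaussian, so that Theorem 6 controls the error terms in Lemma 8. Put $u=M/8$, and let $F_i$ be the residual matrix of $X_i$.

**Lemma 12** *Let $X$ be $M$-spread, with $M\ge M_0$. Then $X$ is $(u,1)$-subgaussian, and each $F_i$ is $\big(M^2/(C\ln M),1\big)$-subgaussian in the Frobenius norm.*

**Proof:** Fix $V$ of dimension $r$. Let $\xi$ be the least positive integer $\ell$ for which $(V,\ell)$ does not catch $X$. Since $\Pr[\xi>\ell]<e^{-\ell}$, we have $\mathrm Ee^{\xi/2}<e^{3/2}$.

Let $\mu$ have relative entropy at most $b$ from the law of $X$, and put $k=\lceil2b+3\rceil\le4(b+1)$. By (1), $\mathrm E_\mu\xi\le k$. By concavity,

$$\mathrm E_\mu|\Pi_VX|^2\le(\sqrt{rk}+k)/M. \tag{10}$$

The case $r=1$ proves the first assertion. By data processing and Jensen's inequality, (10) also holds with any $X_i$ in place of $X$.

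Let $\tilde X_i$ be a fresh draw from the law of $X_i$ given $\sqrt uX_i+Z$. Integration by parts gives $\mathrm E[X_{i+1}Z^\top\mid X_i]=\sqrt uF_i$. By Bessel's inequality, $\mathrm E[X_{i+1}X_{i+1}^\top\mid X_i]\succeq uF_i^2$. Hence

$$F_i+uF_i^2\preceq\mathrm E[\tilde X_i\tilde X_i^\top\mid X_i].$$

Change the law of $F_i$ at cost $b$, and let $\bar F$ be its new mean, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The law of $\tilde X_i$ changes at cost at most $b$, and $\bar F^2$ is at most the new mean of $F_i^2$. Applying (10) to the leading eigenspaces of $\bar F$ gives

$$\sum_{j\le r}(\lambda_j+u\lambda_j^2)\le(\sqrt{rk}+k)/M\quad\text{for all }r .$$

Thus $\sum_{j\le k}\lambda_j^2\le16k/M^2$, and $\lambda_r^2\le4k/(rM^2)$ for $r>k$. Since $\mathrm{tr}\,\bar F\le1$, we also have $\lambda_r\le1/r$, which we use for $r>M^2$. Summing yields $\|\bar F\|_2^2\le C(b+1)(\ln M)/M^2$. ∎

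**Proof of Theorem 11:** Write $\nu_i=\nu_{X_i}$. Let $Y=\sqrt tX_i+Z$, and let $\Sigma_t$ be the conditional covariance of $X_i$ given $Y$. Draw $\tilde X_i$ afresh given $Y$, and let $\tilde F_i$ be the corresponding value of $F_i$. By Theorem 6 and Lemmas 12 and 7,

$$\mathrm E\big\|\mathrm E[F_i\mid Y]\big\|_2^2=\mathrm E\langle F_i,\tilde F_i\rangle\le\frac{\mathrm{pl}(M)}{M^2}\big(t\nu_i'(t)+1\big).$$

The matrix $\Sigma_t$ is a function of $Y$, and $\mathrm E\|\Sigma_t\|_2^2=2\nu_i''(t)$. So the first part of Lemma 8 and Cauchy–Schwarz give, for $1\le t\le u/A^2$,

$$\nu_i(t)\le\nu_{i+1}(t)+\mathrm{pl}(M)\frac tM\big(t^2\nu_i''(t)+t\nu_i'(t)+1\big).$$

Let $J=\lceil\log_2u\rceil$ and $\bar\nu=\sum_{i<J}\nu_i$. Lemma 9 gives $\nu_J(t)\le12t/M$. Telescoping from each $i$ to $J$, and then summing over $i$,

$$\bar\nu(t)\le\mathrm{pl}(M)\frac tM\big(t^2\bar\nu''(t)+t\bar\nu'(t)+1\big).$$

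Choose $t_1=M/\mathrm{pl}(M)\le u/A^2$ so that the coefficient on the right is at most $\kappa=(4\ln M)^{-2}$ for $t\le t_1$. For large $M$ we have $t_1\ge e$.

On $[\ln t_1-1,\ln t_1]$, the function $y(z)=\bar\nu(e^z)-\kappa$ satisfies $y'\ge0$ and $y''\ge y/\kappa$. If it is positive at the left endpoint, it grows across the interval by a factor of at least $\cosh(\kappa^{-1/2})\ge M^4/2$. But $y\le JM$ by (6). Consequently, for large $M$,

$$\nu_X(t_1/e)\le\bar\nu(t_1/e)\le\kappa+2J/M^3<1/5 .$$

Since $\nu_X$ is nondecreasing, the theorem follows. ∎

## 7 From Tests to Libraries

Theorem 11 supplies one useful entry for each detectable distribution. We now assemble a single library that works for every target.

**Lemma 13** *Let $\Theta$ be a subset of the unit ball of a real Hilbert space, and let $m\ge3$. Suppose that $\nu_X(m)\ge1/5$ for every finitely supported random element $X$ of $\Theta$, where $\nu_X$ is computed in the span of the support. Then some library covers $\Theta$ at level $m\,\mathrm{pl}(m)$.*

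**Proof:** First let $\Theta$ be finite, and work in its span. By Theorem 11, there is $M=m\,\mathrm{pl}(m)$ such that no distribution on $\Theta$ is $M$-spread.

Consider the game in which an entry $(V,\ell)$ earns $e^\ell$ if it catches the opposing $f\in\Theta$ at level $M$, and earns $0$ otherwise. There are finitely many payoff vectors. By the minimax theorem, some distribution on entries earns at least $1$ against every $f$.

Call $(\dim V,\ell)$ the *type* of an entry. At most $M^3$ types catch anything. So for each $f$ there is a type $(s,\ell)$ such that a random entry, conditioned on that type, catches $f$ with probability at least $p=e^{-\ell}/M^3$.

Fix a type, and put $\alpha=(\sqrt{s\ell}+\ell)/M$. Let $E_0$ be spanned by the eigenvectors of $\mathrm E\Pi_V$ with eigenvalue at least $p\alpha/8$. Its dimension satisfies $d\le8s/(p\alpha)\le4M^3/p$.

For $f$ assigned to this type, let $f_0=\Pi_{E_0}f$. By Markov's inequality, $|\Pi_V(f-f_0)|^2\ge\alpha/4$ with probability at most $p/2$. Therefore

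$$\Pr_V\big[\,|\Pi_Vf_0|^2\ge\alpha/4\,\big]\ge p/2 .$$

These events are halfspace conditions on the compression of $\Pi_V$ to $E_0$, so they have VC dimension at most $d^2+1$. By the $\varepsilon$-net theorem [HW87], all of them are hit by a single set of

$$O\big(d^2p^{-1}\ln(2d/p)\big)\le e^{4\ell}M^{C}$$

subspaces. Replace each of these subspaces $V$ by $V'=\Pi_{E_0}V$, dropping it if $V'=0$. Then $\dim V'\le s$ and $|\Pi_{V'}f|\ge|\Pi_Vf_0|$.

Give each $V'$ the length $\ell'=4\ell+\lceil(C+3)\ln M\rceil$. Over all types, $\sum e^{-\ell'}\le1$. The resulting library covers $\Theta$ at a level $M'=O(M\ln M)$ that does not depend on $|\Theta|$.

Now let $\Theta$ be arbitrary. Each finite subset is covered at level $M'$. After useless entries are dropped, only finitely many lists of types can occur.

Represent a subspace of dimension at most $s$ by vectors $v_1,\dots,v_s$ whose Gram matrix is at most $I$. In the catching condition, use $\sum_j\langle f,v_j\rangle^2$, which is at most the squared projection of $f$ on their span. The represented libraries form a weakly compact set, and those that catch a given $f$ form a closed subset. By the finite intersection property, one library catches all of $\Theta$. ∎

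**Proof of Theorem 2:** Fix a finite $H_0\subseteq H$. Let $\pi$ be a distribution on $H_0$ that minimizes $\mathcal E=\mathrm E_{g,g'\sim\pi}e^{m\langle g,g'\rangle}$, where $g,g'$ are independent.

A sample labeled by $g\sim\pi$ has total variation distance at least $1/3$ from a randomly labeled sample. Its $\chi^2$ divergence is therefore at least $4/9$. That divergence equals $\mathrm E(1+\langle g,g'\rangle)^m-1$, so $\mathcal E-1\ge4/9$.

Moving a little of the mass of $\pi$ to $f$ cannot decrease $\mathcal E$. Hence $\mathrm E_{g\sim\pi}e^{m\langle f,g\rangle}\ge\mathcal E$ for each $f\in H_0$. Write $\mathrm E_\pi g^{\otimes k}=b_kU_k$, with $U_k$ symmetric and of norm $1$. Expanding both exponentials,

$$\sum_{k\ge1}\frac{m^k}{k!}b_k\langle U_k,f^{\otimes k}\rangle\ \ge\ \mathcal E-1\ =\ \sum_{k\ge1}\frac{m^k}{k!}b_k^2 .$$

By Cauchy–Schwarz, $\sum_{k\ge1}m^k\langle U_k,f^{\otimes k}\rangle^2/k!\ge4/9$. So for each $f$ there is $k\ge1$ for which the $k$th term is at least $4^{-k}$.

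Let $\Phi_k$ be the function given by Lemma 10 for $U_k$, and let $\Phi=\sum_{k\ge1}2^{-k}\Phi_k$. Then $\mathrm E\Phi(Z)=1$. With $t=500m$, each $f\in H_0$ satisfies

$$\mathrm E\ln\Phi(\sqrt tf+Z)\ge k\big(\ln(t/(8m))-3\big)\ge1 .$$

By (1), $\nu_X(500m)\ge1$ for every random element $X$ of $H_0$. Since $H_0$ was arbitrary, Lemma 13 applies to $H$. ∎

The same lemma gives the corresponding result for Gaussian signal detection.

**Corollary 14** *Let $\Theta$ be any subset of the unit ball of $\mathbb R^n$, and let $m\ge3$. Suppose some test distinguishes $Z$ from $\sqrt m\,\theta+Z$ for all $\theta\in\Theta$, with both error probabilities at most $1/3$. Then a finite union of chi-square tests does so with $m$ replaced by $m\,\mathrm{pl}(m)$.*

**Proof:** Pinsker's inequality gives $\nu_X(m)\ge2/9$ for every prior on $\Theta$. So Lemma 13 gives a library at a level $M=m\,\mathrm{pl}(m)$. Given the observation $Y$, accept if some entry, of dimension $s$, satisfies

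$$|\Pi_VY|^2\ge s+2\sqrt{s(\ell+2)}+2(\ell+2).$$

When $Y=Z$, each entry does so with probability at most $e^{-\ell-2}$ [LM00, Lemma 1].

Now let $Y=\sqrt{CM}\,\theta+Z$, and take an entry that catches $\theta$. The statistic has mean $s+b$ and variance $2s+4b$, where $b\ge C(\sqrt{s\ell}+\ell)$. For large $C$, Chebyshev's inequality gives acceptance with probability at least $2/3$. ∎

## 8 Lower Bounds

We close by showing that the polylogarithmic factor in Theorem 2 cannot be replaced by a constant, or by any power of $\ln m$ below $1/2$.

**Theorem 15** *For infinitely many $m$, there is a class testable against a random function in $m$ examples under a uniform distribution, for which every covering library has level $\Omega\big(m\sqrt{\ln m}/\ln\ln m\big)$.*

**Proof:** Let $k$ be large, let $b=\ln k$, and let $d=2^w\in[kb,2kb)$. The domain consists of $k$ disjoint copies of $\mathbb F_2^w$, called blocks. The class consists of the functions that equal a parity or its negation on each block.

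*The test.* Let $r=\lceil2\log_2b\rceil+2$. Draw $m=2rk=\Theta(k\ln\ln k)$ examples, and accept if they are consistent with the class. Members of the class are always accepted.

With probability $1-o(1)$, at least $k/2$ blocks receive $r$ or more points. In each such block, the points are affinely dependent with probability at least $2^{r-2}/d\ge b/(2k)$, independently of the other blocks. So the number of blocks with a dependence tends to infinity in probability. Random labels violate each such dependence with probability $1/2$, and are rejected with probability $1-o(1)$.

*The library.* Choose $f$ uniformly from the class. In the orthonormal basis of parities supported on single blocks, $\xi=\sqrt kf$ consists of $k$ independent parts. Each part is a uniformly random signed coordinate vector of $\mathbb R^d$. Fix an entry $(V,\ell)$, with $s=\dim V\le kd$.

CASE 1: $s\ge b\ell$. The function $|\Pi_V\xi|$ is convex and $1$-Lipschitz, and its second moment is $s/d\le\sqrt{s/b}$. Each part ranges over a set of diameter $2$, so the function exceeds its mean by $z$ with probability at most $e^{-z^2/8}$ [BLM13, Theorem 6.7]. Hence, except with probability $e^{-\ell}/2$,

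$$|\Pi_V\xi|^2\le C\big(\sqrt{s/b}+\ell\big)\le C\sqrt{s\ell/b}.$$

CASE 2: $s<b\ell$. For one part $\xi_i$ and any $v\in\mathbb R^d$,

$$\mathrm Ee^{\langle v,\xi_i\rangle}\le1+\frac{\cosh|v|-1}d\le e^{C|v|^2/b}.$$

The last inequality follows by treating $|v|\le\frac12\ln d$ and $|v|>\frac12\ln d$ separately. By independence, the same bound holds for $\xi$. A union bound over a $\frac12$-net of the unit sphere of $V$, of size at most $5^s$, shows that except with probability $e^{-\ell}/2$,

$$|\Pi_V\xi|^2\le C(s+\ell)/b\le C(\sqrt{s\ell}+\ell)/\sqrt b .$$

In both cases, at any level below $k\sqrt b/C$, the entry catches $f$ with probability at most $e^{-\ell}/2$. A library at such a level therefore misses at least half of the class. Since $k\sqrt b=\Theta(m\sqrt{\ln m}/\ln\ln m)$, the theorem follows. ∎
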